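\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Horizon-Independent Hessian Bounds in Predictive Control of Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
McInerney, Kerrigan and Constantinides bounded the spectrum of the condensed Hessian in predictive control by the spectrum of a frequency-domain symbol. For Schur-stable systems with the Lyapunov terminal weight, we prove these bounds and their asymptotic tightness from one Fourier identity and a dimension count, with no Toeplitz theory and no error estimates. The argument allows cross-terms. It also shows, for every terminal weight, that the eigenvalues interlace samples of the symbol with an index shift equal to the state dimension. When the terminal weight equals the state weight, we show by example that the lower eigenvalue bound and the condition number limit stated by those authors are false, and we prove replacements. For positive-definite stage weights, we deduce their dual Hessian bound (with the Lyapunov terminal weight) and a sharper form of their long-horizon condition number bound under cost scaling (with any positive-semidefinite terminal weight).
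\end{abstract}

\section{Introduction}

A predictive controller on an embedded processor must solve a quadratic program (QP) before each sampling deadline. Iteration bounds for first-order solvers depend on the extreme eigenvalues of the QP's Hessian, so it is useful to bound these once for all horizons.

The central result of McInerney, Kerrigan and Constantinides \cite[Theorems 1 and 2]{MKC19} addresses this for Schur-stable systems. It states that the eigenvalues of the condensed Hessian lie between the extreme eigenvalues of a matrix symbol, that its condition number tends to that of the symbol, and that samples of the symbol approximate the whole spectrum. This result, which we call the main theorem, underlies their analysis of the dual problem and of cost scaling. Earlier versions for special weights, based on the Fourier transform, are credited there to \cite{RG04} and \cite[Ch.~11]{GSD05}.

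The proof in \cite{MKC19}, and the later one in \cite{MKC23}, computes the entries of the Hessian, identifies a block Toeplitz matrix, and invokes the spectral theory of such matrices \cite{GC12,MT00}. The eigenvalue bounds alone do not give the limit of the condition number. For that, the usual tools are a block Szeg\H{o} theorem or truncated sinusoids with an estimate of the end effects.

We avoid all of these steps by using inputs that \emph{return the state to the origin}. Such inputs incur no terminal cost, and the discrete Fourier transform diagonalizes their cost exactly. With $n$ states they form a subspace of codimension at most $n$, which is large enough to locate every eigenvalue to within $n$ places. The complete proof consists of Lemma~\ref{lem:return} and the three paragraphs that prove Theorem~\ref{thm:main}.

The ingredients are classical. Bounding a quadratic form by Parseval's identity is standard \cite{GS58}, as is comparison with a circulant matrix \cite{Gray06}. Toeplitz matrices with rational symbols are known to be low-rank perturbations of circulants \cite{OT06}. The principle that a change of boundary conditions shifts eigenvalue indices by a bounded amount appears in \cite{Led44}; see \cite{BCLS26} for a modern treatment. Our contribution is to apply this principle directly to the trajectories, so that no structured matrix or perturbation has to be computed.

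One part of the main theorem needs correcting. With the Lyapunov terminal weight \cite[Theorem 2]{MKC19}, we prove it in full. With the terminal weight equal to the state weight \cite[Theorem 1]{MKC19}, the lower bound and the limit of the condition number are false for the finite-horizon Hessian (Example~\ref{ex}). We prove the remaining assertions in that case, and show that at most $n$ eigenvalues violate the lower bound.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:spec} proves the main theorem and the dual bound, Section~\ref{sec:scale} treats cost scaling, and Section~\ref{sec:conc} concludes.

\subsection{Notation}

We write $M'$ for the transpose, $M^*$ for the conjugate transpose and $\preceq$ for the semidefinite order. Eigenvalues of a Hermitian matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $\lambda(M)$ stands for any of them. For $M\succ0$, $\kappa(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$.

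Let $\mathbb T$ be the unit circle. For finite $N$, let $\avg{f}_N$ be the average of $f$ over the frequency grid of \cite{MKC19},
\[
\Omega_N=\{e^{j(-\pi/2+2\pi i/N)}: i=0,\dots,N-1\},
\]
and let $\avg f_\infty$ be its average over $\mathbb T$. For a sequence $(w_k)_{0\le k<N}$, absolutely summable if $N=\infty$, put $\hat w(z)=\sum_{k<N}w_kz^{-k}$. Since $\avg{z^d}_N=0$ for integers $0<|d|<N$, every constant matrix $M$ satisfies Parseval's identity
\begin{equation}\label{eq:parseval}
\avg{\hat w^*M\hat w}_N=\sum_{k<N}w_k^*Mw_k .
\end{equation}

\section{MPC Preliminaries}\label{sec:prelim}

\subsection{CLQR Formulation}

The constrained linear quadratic regulator (CLQR) has dynamics
\begin{equation}\label{eq:dyn}
x_{k+1}=Ax_k+Bu_k,
\end{equation}
with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, terminal weight $P$, and stage cost
\[
\ell(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^*W\begin{bmatrix}x\\u\end{bmatrix},
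\qquad W=\begin{bmatrix}Q&S\\S'&R\end{bmatrix}.
\]
Eliminating the states gives a QP in $u=(u_0,\dots,u_{N-1})$. Its Hessian does not depend on the initial state, so we set $x_0=0$ throughout. The Hessian is then the real symmetric matrix $H_N$ with
\begin{equation}\label{eq:H}
u^*H_Nu=x_N^*Px_N+\sum_{k<N}\ell(x_k,u_k),\quad u\in\mathbb C^{Nm}.
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{as}
All eigenvalues of $A$ have modulus less than one. The matrices $W$ and $P$ are real and symmetric.
\end{assumption}

This assumption is in force throughout. Definiteness is required only where stated, whereas \cite{MKC19} takes $W\succ0$. The \emph{Lyapunov terminal weight} is
\[
P_\infty=\sum_{k\ge0}(A')^kQA^k,
\]
the solution of $A'P_\infty A+Q=P_\infty$.

With $G_s(z)=(zI-A)^{-1}B$, the \emph{symbol} of the problem is the continuous Hermitian function
\[
\Pi(z)=\begin{bmatrix}G_s(z)\\I\end{bmatrix}^*W\begin{bmatrix}G_s(z)\\I\end{bmatrix},\qquad z\in\mathbb T.
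\]
For $S=0$ it equals $G_s^*QG_s+R$, which is $P_{H_{cQ}}$ in \cite{MKC19}. We put
\[
\mu=\min_{z\in\mathbb T}\lambda_{\min}(\Pi(z)),\qquad
L=\max_{z\in\mathbb T}\lambda_{\max}(\Pi(z)).
\]
If $W\succ0$, then $\mu\ge\lambda_{\min}(W)>0$.

\section{Spectral Properties}\label{sec:spec}

\subsection{Trajectories That Return to the Origin}

\begin{lemma}\label{lem:return}
Let $(x_k,u_k)$ satisfy \eqref{eq:dyn} with $x_0=0$. Suppose either that $N$ is finite and $x_N=0$, or that $N=\infty$ and only finitely many $u_k$ are nonzero. Then
\[
\sum_{k<N}\ell(x_k,u_k)=\avg{\hat u^*\Pi\hat u}_N .
\]
\end{lemma}

\begin{proof}
If $N=\infty$, stability makes $x_k$ decay geometrically, so all sums converge absolutely. Multiply \eqref{eq:dyn} by $z^{-k}$ and sum over $k<N$. There are no boundary terms, so $z\hat x=A\hat x+B\hat u$, that is, $\hat x=G_s\hat u$. Hence $\ell(\hat x,\hat u)=\hat u^*\Pi\hat u$. Now apply \eqref{eq:parseval} with $w_k=(x_k,u_k)$ and $M=W$.
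\end{proof}

\subsection{Condensed Primal Hessian Matrix}

Let $\theta_1\le\dots\le\theta_{Nm}$ list the eigenvalues of the $N$ matrices $\Pi(z)$, $z\in\Omega_N$, with multiplicity.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the following hold.
\begin{enumerate}
\item[(a)] For every $N$, $\lambda(H_N)\ge\mu$ if $P\succeq P_\infty$, and $\lambda(H_N)\le L$ if $P\preceq P_\infty$.
\item[(b)] For every $P$,
\[
\limsup_{N\to\infty}\lambda_{\min}(H_N)\le\mu,\quad
\liminf_{N\to\infty}\lambda_{\max}(H_N)\ge L.
\]
If $P=P_\infty$, the extreme eigenvalues converge to $\mu$ and $L$. If also $\mu>0$, then $\kappa(H_N)\to L/\mu$.
\item[(c)] For every $P$, every $N$ and $1\le i\le Nm-n$,
\[
\lambda_i(H_N)\le\theta_{i+n},\qquad \theta_i\le\lambda_{i+n}(H_N).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The form \eqref{eq:H} is monotone in $P$, so it suffices to take $P=P_\infty$. Extend $u$ by zeros. Then $x_N^*P_\infty x_N=\sum_{k\ge N}\ell(x_k,0)$, and Lemma~\ref{lem:return} gives $u^*H_Nu=\avg{\hat u^*\Pi\hat u}_\infty$. This lies between $\mu\|u\|^2$ and $L\|u\|^2$, because $\avg{\hat u^*\hat u}_\infty=\|u\|^2$.

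(c) Define a Hermitian matrix $C_N$ by $u^*C_Nu=\avg{\hat u^*\Pi\hat u}_N$. By \eqref{eq:parseval}, the map $u\mapsto N^{-1/2}(\hat u(z))_{z\in\Omega_N}$ is unitary, so the eigenvalues of $C_N$ are the $\theta_i$. The span of eigenvectors $i,\dots,Nm$ of $H_N$ and the span of eigenvectors $1,\dots,i+n$ of $C_N$ intersect in dimension at least $n+1$. The intersection therefore contains a unit vector $u$ satisfying the $n$ linear equations $x_N=0$. By Lemma~\ref{lem:return},
\[
\lambda_i(H_N)\le u^*H_Nu=u^*C_Nu\le\theta_{i+n}.
\]
Exchanging $H_N$ and $C_N$ gives the other inequality.

(b) Choose $z_0\in\mathbb T$ with $\lambda_{\min}(\Pi(z_0))=\mu$. As $N\to\infty$, the $n+1$ points of $\Omega_N$ nearest to $z_0$ tend to $z_0$, so $\theta_{n+1}\to\mu$ by continuity. Part (c) gives $\lambda_1(H_N)\le\theta_{n+1}$, which proves the first inequality. Replacing $(W,P)$ by $(-W,-P)$ proves the second. The limits for $P=P_\infty$ then follow from (a).
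\end{proof}

Part (c) says that the numbers of eigenvalues and of samples below any threshold differ by at most $n$. This is a precise form, valid at every horizon, of the approximation asserted in \cite[Theorem 1(c)]{MKC19}. We now compare Theorem~\ref{thm:main} with the three cases of \cite{MKC19}, where $W\succ0$.

\subsubsection*{Case 1 ($P=Q$, $S=0$)}
Here $P\preceq P_\infty$, so $\lambda_{\max}(H_N)\le L$ and $\lambda_{\max}(H_N)\to L$. Part (c) applies, and it gives $\lambda_{n+1}(H_N)\ge\theta_1\ge\mu$ when $Nm>n$. Part (b) gives $\liminf\kappa(H_N)\ge L/\mu$. The stronger claims in \cite[Theorem 1(a),(b)]{MKC19}, that $\lambda_{\min}(H_N)\ge\mu$ and $\kappa(H_N)\to L/\mu$, both fail.

\begin{example}\label{ex}
Take
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\end{bmatrix},\quad P=Q=I_2,\quad R=1,
\]
and $S=0$. Then $G_s(z)=(z^{-1},z^{-2})'$, so $\Pi\equiv3$ and $\mu=L=3$. Since $x_k=(u_{k-1},u_{k-2})'$, with inputs at negative times set to zero, \eqref{eq:H} gives
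\[
H_N=\diag(3,\dots,3,2).
\]
Thus $\lambda_{\min}(H_N)=2<\mu$, and $\kappa(H_N)=3/2\ne L/\mu$ for all $N\ge2$.
\end{example}

The last input loses part of its cost however long the horizon is. One can instead read \cite[Theorem 1]{MKC19} as a statement about leading sections of the infinite-horizon Hessian. Those sections are the matrices of Case 2, so under that reading it is true and is proved above. The later spectral theorem in \cite{MKC23} is stated only for Lyapunov and Riccati terminal weights.

\subsubsection*{Case 2 ($P=P_\infty$, $S=0$)}
Parts (a) and (b) give $\mu\le\lambda(H_N)\le L$ and $\kappa(H_N)\to L/\mu$. This is all of \cite[Theorem 2]{MKC19}.

\subsubsection*{Case 3 ($S\ne0$)}
Theorem~\ref{thm:main} already covers the Hessian \eqref{eq:H}, with no correction term. The matrix analyzed in \cite[Theorem 3]{MKC19} differs from it, because its cross-term pairs $u_k$ with $x_{k+1}$ rather than $x_k$. The Appendix proves the bound stated for that matrix when $P=P_\infty$.

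\subsection{Dual Hessian Matrix}

The constraints on $Dx_1,\dots,Dx_N$ and $Eu_0,\dots,Eu_{N-1}$ have a condensed matrix $G$ with
\[
\|Gu\|^2=\sum_{k<N}\bigl(\|Dx_{k+1}\|^2+\|Eu_k\|^2\bigr).
\]
The dual Hessian is $H_d=GH_N^{-1}G'$. Put $\Pi_G=G_s^*D'DG_s+E'E$.

\begin{theorem}\label{thm:dual}
Let $W\succ0$ and $P=P_\infty$, and put $\tau=\max_{z\in\mathbb T}\lambda_{\max}(\Pi(z)^{-1}\Pi_G(z))$. Then $\lambda_{\max}(H_d)\le\tau$ for every $N$, and $\lambda_{\max}(H_d)\to\tau$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Since $\lambda_{\max}(H_d)=\|GH_N^{-1/2}\|_2^2$, we have $\lambda_{\max}(H_d)\le t$ exactly when $tH_N-G'G\succeq0$. This matrix has the form \eqref{eq:H}, with stage weight $tW-\diag(D'D,E'E)$ and terminal weight $tP_\infty-D'D$. Its symbol is $t\Pi-\Pi_G$, and its terminal weight dominates its Lyapunov weight $tP_\infty-\sum_{k\ge0}(A')^kD'DA^k$.

For $t=\tau$ the symbol is positive semidefinite on $\mathbb T$, so $\tau H_N-G'G\succeq0$ by Theorem~\ref{thm:main}(a). For $t<\tau$ the symbol has a negative eigenvalue at some point. By Theorem~\ref{thm:main}(b), so does $tH_N-G'G$ for all large $N$.
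\end{proof}

As $\tau\le\max_z\|\Pi(z)^{-1}\Pi_G(z)\|_2$, this gives both inequalities of \cite[Theorem 4]{MKC19} for $P=P_\infty$. The bound does not extend to $P=Q$: Example~\ref{ex} with $D=0$ and $E=1$ has $\lambda_{\max}(H_d)=1/2$ and $\tau=1/3$.

\section{The Effect of Weight Matrix Scaling}\label{sec:scale}

Let $W\succ0$ and $P\succeq0$, so that $H_N\succ0$. Prepending a zero input shows that $H_N$ is a principal submatrix of $H_{N+1}$. Hence the extreme eigenvalues and the condition number are monotone in $N$, and their limits exist. Define
\[
a=\frac{\avg{\Tr\Pi}_\infty}{m},\quad
b=\frac{\avg{\Tr\Pi^2}_\infty}{m},\quad
c=\frac{\sqrt{b-a^2}}{a}.
\]
Thus $a$ and $b-a^2$ are the mean and variance of the eigenvalues of the symbol.

\subsection{Extremal Eigenvalues}

Since $\mu\le a\le L$, Theorem~\ref{thm:main}(b) gives
\[
\lim_{N\to\infty}\lambda_{\min}(H_N)\le a\le\lim_{N\to\infty}\lambda_{\max}(H_N).
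\]
The number $a$ is linear in $W$, which for $S=0$ is \cite[Theorem 5]{MKC19}.

\subsection{Condition Number}

The bound in \cite[Theorem 6]{MKC19} is obtained by passing a finite-dimensional trace inequality through Szeg\H{o}'s theorem. Theorem~\ref{thm:main}(b) lets us work on the symbol instead. The calculation below is the standard one behind the Kantorovich and Bhatia--Davis inequalities \cite{BD00}.

\begin{theorem}\label{thm:scale}
Let $W\succ0$ and $P\succeq0$. Then
\[
\lim_{N\to\infty}\kappa(H_N)\ge\frac L\mu\ge\bigl(c+\sqrt{1+c^2}\bigr)^2\ge1+2c.
\]
For the weights $\alpha_1Q$, $\alpha_2R$ and $S=0$, with $\alpha_1,\alpha_2>0$,
\begin{equation}\label{eq:c}
c=\frac{\sqrt{\alpha_1^2n_1+2\alpha_1\alpha_2n_2+\alpha_2^2n_3}}
{\alpha_1\avg{\Tr F}_\infty+\alpha_2\Tr R},
\end{equation}
where $F=G_s^*QG_s$ and
\begin{align*}
n_1&=m\avg{\Tr F^2}_\infty-\avg{\Tr F}_\infty^2,\\
n_2&=m\avg{\Tr FR}_\infty-\avg{\Tr F}_\infty\Tr R,\\
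n_3&=m\Tr R^2-(\Tr R)^2.
\end{align*}
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:main}(b). Averaging $(L-\lambda)(\lambda-\mu)\ge0$ over the eigenvalues of the symbol gives
\[
(L+\mu)a\ge b+L\mu\ge2\sqrt{bL\mu}.
\]
With $r=\sqrt{L/\mu}\ge1$, this says $r+r^{-1}\ge2\sqrt{1+c^2}$. Squaring and subtracting $4$ yields $r-r^{-1}\ge2c$. Adding the two inequalities gives $r\ge c+\sqrt{1+c^2}\ge c+1$, and squaring proves the remaining bounds. For \eqref{eq:c}, substitute $\Pi=\alpha_1F+\alpha_2R$ into $c=\sqrt{m^2b-(ma)^2}/(ma)$.
\end{proof}

In the notation of \cite{MKC19}, the averages of $\Tr F$, $\Tr FR$ and $\Tr F^2$ are $\|G_Q\|_{H_2}^2$, $\|G_{QR}\|_{H_2}^2$ and $I_6$. The bound $1+2c$ is therefore exactly that of \cite[Theorem 6]{MKC19}, for both $P=Q$ and $P=P_\infty$. Theorem~\ref{thm:scale} improves it strictly whenever $c>0$. As in the proof given there, the bound concerns the limit $N\to\infty$. It cannot hold at every horizon, since $\kappa(H_1)=1$ when $m=1$.

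\section{Conclusions}\label{sec:conc}

For a Schur-stable system, the condensed Hessian and the sampled symbol define the same quadratic form on inputs that return the state to the origin. With the Lyapunov terminal weight, this identity and its infinite-horizon version give the spectral bounds of \cite{MKC19} and their tightness.

For positive-definite stage weights and $P=P_\infty$, the ratio $L/\mu$ bounds the condition number at every horizon and can be used in iteration bounds. For $P=Q$ it should not be used in this way, because it can underestimate the condition number even at arbitrarily long horizons.

\appendix[The Shifted Cross-Term]

Let $H_{cS}$ be the matrix of \cite[Theorem 3]{MKC19}. Its quadratic form is \eqref{eq:H} with $S=0$, plus $2\operatorname{Re}\sum_{k<N-1}x_{k+1}^*Su_k$. As in \cite{MKC19}, write $H_{cS}=H_n-H_e$, where
\[
u^*H_eu=2\operatorname{Re}x_N^*Su_{N-1}.
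\]
Then $H_n$ has the form \eqref{eq:H}, with $(Q,S,R)$ replaced by $(Q,A'S,R+B'S+S'B)$. Its Lyapunov weight is still $P_\infty$. Since $AG_s+B=zG_s$, its symbol is
\[
G_s^*QG_s+R+zS'G_s+\bar zG_s^*S.
\]
Let $\beta$ and $\gamma$ be the least and greatest eigenvalues of this symbol over $\mathbb T$. Put $W_c=\sum_{k\ge0}A^kBB'(A')^k$ and
\[
Y=\begin{bmatrix}S'W_cS&S'B\\B'S&I\end{bmatrix},\quad
J=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad U=JY.
\]

\begin{proposition}
The eigenvalues of $U$ are real. Let $\nu$ and $\eta$ be the least and greatest. If $P=P_\infty$, then for every $N$,
\[
\beta-\eta\le\lambda(H_{cS})\le\gamma-\nu.
\]
In particular, $\kappa(H_{cS})\le(\gamma-\nu)/(\beta-\eta)$ if $\beta>\eta$.
\end{proposition}

\begin{proof}
Define $V$ by $Vu=(S'x_N,u_{N-1})$, so that $H_e=V'JV$. The matrix $VV'$ is $Y$ with the series $W_c$ truncated to $k<N$. Hence $Y=VV'+ZZ'$ for some $Z$, and $Y\succeq0$.

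Now $U$ has the same eigenvalues as the symmetric matrix $Y^{1/2}JY^{1/2}$, which is either singular or congruent to $J$. So they are real, and $\nu\le0\le\eta$. Next, $H_e$ is a principal submatrix of $[V\ Z]'J[V\ Z]$, whose nonzero eigenvalues are those of $JY=U$. Thus $\nu I\preceq H_e\preceq\eta I$. Theorem~\ref{thm:main}(a) gives $\beta I\preceq H_n\preceq\gamma I$, and subtracting completes the proof.
\end{proof}

When $H_{cS}\succ0$, as assumed in \cite{MKC19}, the lower bound can be replaced by $\max\{0,\beta-\eta\}$. For $P=Q\succeq0$, the upper bound persists by monotonicity in $P$, but the lower bound fails. Indeed, if a cross-term $S\to0$ is added to Example~\ref{ex} at fixed $N$, then $\beta-\eta\to3$ while $\lambda_{\min}(H_{cS})\to2$.

\end{document}
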